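# The Limit Laws of Nonparametric Link Prediction in Large Dynamic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the large-sample behavior of nonparametric link prediction when the network may grow and nothing is assumed about mixing or stationarity. The standardized error of a randomly chosen prediction need not be asymptotically normal. We identify all of its possible limits: they are the laws that satisfy a one-sided version of Stein's identity. One of these laws has the heaviest tail at every level, and for Pearson's statistic that tail is exactly the Chernoff bound for the chi-square distribution. Thus the asymptotic coverage of the usual 95% score interval can fall to 52.7% and no lower. Replacing 1.96 by 3.04 restores 95% coverage for all dynamics, with no iterated logarithm and no union bound over features. For stationary networks, the same classification holds at a single prescribed time for an exponentially weighted estimator. No interval of the same length improves the worst-case error level by more than a universal factor. The results also apply to finite Markov chains and to adaptively sampled Bernoulli bandits.

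## 1 Introduction

Social, biological and communication networks are commonly recorded as a sequence of snapshots, and a basic task is to say which pairs of nodes will be linked in the next one. Sarkar, Chakrabarti and Jordan [20] treated this task as nonparametric regression. In their model the probability of a link is an unknown function $g$ of features computed from the recent past of the graph, and $g$ is estimated by averaging over earlier pairs with similar features. They rank pairs by the lower end of a 95% Wilson interval [24]. They also establish asymptotic normality when the number of nodes is fixed and the number of snapshots grows.

That analysis waits for a Markov chain on sequences of graphs to mix. For the large networks that motivate the method, mixing cannot be taken for granted: even simple local dynamics may need a time exponential in the number of nodes [4]. The difficulty is more than technical, because the links that serve as training data also decide which features appear next. A community that formed many links by chance may stay active for that reason. The predictor is then consulted most often where its error is largest.

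We ask what remains of the normal approximation in this situation. In particular, can an interval of the classical order $M^{-1/2}$, built from $M$ past observations, be valid for all dynamics? The law of the iterated logarithm suggests that it cannot. It turns out that it can, because a network must abandon many features in order to concentrate on the few with large errors, and the predictions made at the abandoned features also count. We compute this tradeoff exactly.

The paper makes four contributions.

(1) *All limit laws:* A law is a possible limit of the standardized error $Z$ if and only if it has finite variance and
$$P\big(\sqrt r\,Z+\sqrt{1-r}\,\zeta\in A\big)\ \ge\ r\,P(Z\in A)\quad\text{for all } 0<r<1 \text{ and all Borel } A, \tag{1}$$
where $\zeta$ is standard normal and independent of $Z$.

(2) *Sharp coverage:* If a pair has $d+1$ possible states, the largest limiting probability that Pearson's statistic exceeds $x\ge d$ is
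$$\Psi_d(x)=(x/d)^{d/2}e^{(d-x)/2}. \tag{2}$$
We set $\Psi_d(x)=1$ for $x<d$. For ordinary links ($d=1$) this gives the following table, with the last column rounded up.

| Nominal level | Classical critical value | Its worst-case coverage | Sharp critical value |
|---|---|---|---|
| 90% | 1.645 | 29.9% | 2.77 |
| 95% | 1.960 | 52.7% | 3.04 |
| 99% | 2.576 | 84.6% | 3.58 |

(3) *Inference at a given time:* The first two results concern a prediction drawn from the whole run. For stationary networks, with no condition on mixing, they also hold at the last time step if old data are discounted exponentially.

(4) *Optimality and scope:* No recentering of the intervals reduces the worst-case error level by more than a constant factor. We also obtain valid intervals for a fixed number of snapshots and for smooth link functions estimated by hashing. Where feature frequencies can be forecast, nearly the classical width suffices.

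Section 2 defines the model and the estimator. Section 3 proves the Stein inequality, from which we derive coverage in Section 4 and the limit laws in Section 5. Section 6 treats a single time step, Section 7 gives the lower bound, and Section 8 contains the extensions. Earlier work is discussed in Section 9, and Section 10 concludes.

## 2 The Model and the Estimator

Let $G_1,G_2,\dots$ be graphs on $n$ nodes, adapted to a filtration $(\mathcal F_t)$. The state of the pair $(i,j)$ in $G_t$ is $Y_t(i,j)\in\{0,\dots,d\}$. Ordinary links correspond to $d=1$, and larger $d$ allows typed or signed links. We keep $d$ fixed. Every other parameter may vary along a sequence of networks.

### 2.1 The Model

At each time $t=1,\dots,T$ we predict the next state of $N$ candidate pairs. We call each of these $NT$ predictions a *query*. Each candidate pair has a feature $\psi_t(i,j)\in\{1,\dots,K\}$, called its *cell*. The candidates and their cells may be any $\mathcal F_t$-measurable quantities.

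**Assumption 1.** *Given $\mathcal F_t$, the outcomes $Y_{t+1}(i,j)$ of the candidate pairs are independent, with laws $g(\psi_t(i,j))$. All entries of the probability vectors $g(1),\dots,g(K)$ are at least $g_*>0$.*

In [20] the feature is a function of the local neighborhood of $i$ over a moving window, and only the conditional law of each single edge is specified. We add conditional independence within a time step, and place no restriction on how the features evolve. Sparse networks are included, since $g_*$ may tend to zero. With $N=1$, the model covers every Markov chain with $K$ states and $d+1$ successors per state, and every $K$-armed Bernoulli bandit under any policy.

Our asymptotics are governed by
$$\delta=\frac KT+\frac K{NTg_*}.$$
Small $\delta$ means that there are many time steps per cell, and many expected outcomes of each type per cell.

### 2.2 The Estimator

The *plain estimator* $\hat g_t(c)$ is the empirical distribution of the outcomes of all queries made in cell $c$ before time $t$. It is the limit of the kernel estimator in [20, eq. (1)] as the bandwidths vanish.

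We also allow *discounts*. The outcomes of step $t$ enter with weight one, and then all weights in cell $c$ are multiplied by an $\mathcal F_{t+1}$-measurable factor $\lambda_t(c)\in[0,1]$. The plain estimator has $\lambda\equiv1$.

For a query in cell $c$ with outcome $Y$, consider the vector with coordinates $(\mathbf 1\{Y=y\}-g_y(c))/\sqrt{g_y(c)}$, for $y=0,\dots,d$. It lies in a $d$-dimensional subspace that depends only on $c$. We identify this subspace isometrically with $\mathbb R^d$ and call the vector the *residual* $\xi$. Given $\mathcal F_t$, the residual has mean zero and identity covariance, and $|\xi|^2\le1/g_*$. For $d=1$ we write $g$ for the link probability, and $\xi=(Y-g)/\sqrt{g(1-g)}$.

Let $m_t(c)$ be the number of queries in cell $c$ at time $t$, and let $X_t(c)$ be the sum of their residuals. In each cell, start from $S_1=0$ and $V_1=0$, and put
$$S_{t+1}=\lambda_t(S_t+X_t),\qquad V_{t+1}=\lambda_t^2(V_t+m_t),\qquad Z_t=S_t/\sqrt{V_t},$$
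with $0/0=0$. Then $|Z_t|^2$ is Pearson's statistic,
$$|Z_t(c)|^2=M\sum_{y=0}^d\frac{(\hat g_{t,y}(c)-g_y(c))^2}{g_y(c)}.$$
Here $M=(\sum w)^2/\sum w^2$ is the effective sample size of the current weights $w$. For the plain estimator, $M=V_t(c)$ is the number of past outcomes. Inverting $|Z|^2<x$ gives a confidence set for $g(c)$, which is Wilson's interval when $d=1$.

We write $\bar P$ and $\bar E$ for probability and expectation when the network is generated and one of its $NT$ queries is then drawn uniformly. The symbols $S,V,Z,m$ refer to the time and cell of that query. Thus $\bar P(|Z|^2\ge x)$ is the expected fraction of all reported confidence sets that miss their targets.

## 3 A Stein Inequality for Dynamic Networks

Stein's method characterizes the standard normal law by the identity $E[\Delta f(Z)-Z\cdot\nabla f(Z)]=0$; see [2] for this generator form. In our setting the identity fails, but an inequality survives. Define
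$$Lf(z)=f(z)+\tfrac12\big(\Delta f(z)-z\cdot\nabla f(z)\big).$$
Call $f$ *admissible* if $f(z)=a|z|^2+b+f_0(z)$ with $f_0\in C^3$ and
$$\|f_0\|:=\sup_z\,(1+|z|)^2\sum_{k=0}^3|\nabla^kf_0(z)|<\infty .$$
Since $L1=1$ and $L|z|^2=d$, the function $Lf$ is then bounded and continuous. Our error term is
$$\eta=\bar E\min\Big\{1,\sqrt{(m+1/g_*)/V}\Big\}.$$

**Lemma 3.1 (Stein inequality).** *For any discounts and any admissible $f\ge0$,*
$$\bar E\,Lf(Z)\ \ge\ -C_d\|f_0\|\,\eta .$$

*Proof.* Put $F(s,v)=vf(s/\sqrt v)$ and $F(0,0)=0$, and consider the potential $\Phi_t=\sum_cF(S_t(c),V_t(c))$. It is nonnegative, and $\Phi_1=0$. Discounting cannot increase it, because $F(\lambda s,\lambda^2v)=\lambda^2F(s,v)$. Apply Lemma 3.2 below in each cell, conditionally on $\mathcal F_t$, and sum over cells and times. This gives
$$0\le E\Phi_{T+1}\le NT\big(\bar E\,Lf(Z)+C_d\|f_0\|\eta\big).\qquad\square$$

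The next two lemmas are proved in the Appendix.

**Lemma 3.2.** *Let $X$ be a sum of $m\ge1$ independent residuals from one cell. Suppose that $v>0$ or that $(s,v)=(0,0)$. Then*
$$\big|EF(s+X,v+m)-F(s,v)-m\,Lf(s/\sqrt v)\big|\le C_d\|f_0\|\,m\min\Big\{1,\sqrt{(m+1/g_*)/v}\Big\}.$$

**Lemma 3.3.** *Let $0<a\le1$. Suppose the queries can be divided into at most $K'$ groups so that, at each query, $V$ is at least $a^2$ times the number of queries of its group made at earlier times. Then $\eta\le3a^{-1}\sqrt{\delta K'/K}$. In particular, $\eta\le3\sqrt\delta$ for the plain estimator.*

## 4 Coverage of the Score Interval

**Theorem 4.1 (Coverage).** *Under Assumption 1, for any discounts and any $x>0$,*
$$\bar P(|Z|^2\ge x)\le\Psi_d(x)+C_{d,x}\sqrt\eta .$$
*For the plain estimator the last term is $O(\delta^{1/4})$, with a constant depending only on $d$ and $x$.*

*Proof.* We may assume $x>d$. Inserting the function of Lemma 4.2 below into Lemma 3.1 gives
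$$\bar P(|Z|^2\ge x)\le\Psi_d(x)+C\varepsilon+C\eta/\varepsilon .$$
Take $\varepsilon=\sqrt\eta$. If this exceeds the permitted range, the claim is trivial after enlarging the constant. $\square$

**Lemma 4.2.** *Let $x>d$ and $0<\varepsilon\le\min\{1,(x-d)/2\}$. There is an admissible $f\ge0$ with $\|f_0\|\le C_{d,x}/\varepsilon$ and*
$$Lf(z)\le\Psi_d(x)+C_{d,x}\,\varepsilon-\mathbf 1\{|z|^2\ge x\}.$$

This function plays the role of the solution of Stein's equation, with the added requirement that it be nonnegative. It is constructed in the Appendix.

## 5 Weak Convergence of the Estimator

We now show that the Stein inequality is the only constraint on the limit. Let $\varphi$ be the standard Gaussian measure on $\mathbb R^d$, and let $\mathcal M_d$ be the set of laws on $\mathbb R^d$ that have finite variance and satisfy (1). We use the Ornstein–Uhlenbeck semigroup
$$P_sh(z)=Eh\big(e^{-s/2}z+\sqrt{1-e^{-s}}\,\zeta\big),$$
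whose operators are self-adjoint contractions on $L^2(\varphi)$. Condition (1) says that $e^s\mu P_s\ge\mu$ for all $s>0$. If $d\mu=u\,d\varphi$, it reads $e^sP_su\ge u$.

**Theorem 5.1 (Limit laws).**

*(a) Along any sequence of networks and discounts with $\eta\to0$, the laws of $Z$ under $\bar P$ are tight, and every weak limit point belongs to $\mathcal M_d$. This applies to the plain estimator whenever $\delta\to0$.*

*(b) Every $\mu\in\mathcal M_d$ is the limit law of $Z$ for the plain estimator along some sequence with $\delta\to0$. The networks can be taken to be time-homogeneous and Markov, with features that depend only on node labels and on local neighborhoods over a moving window.*

**Corollary 5.2.** *The law $d\mu^*\propto(|z|^2-d)_+\,d\varphi$ belongs to $\mathcal M_d$, and $\mu^*(|z|^2\ge x)=\Psi_d(x)$ for every $x$. Hence a single sequence of networks attains the bound of Theorem 4.1 at all levels.*

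*Proof.* The function $|z|^2-d$ is fixed by $e^sP_s$. By Jensen's inequality, its positive part $u$ satisfies $e^sP_su\ge u$. Under $\mu^*$, the density of $r=|z|^2$ on $(d,\infty)$ is proportional to
$$(r-d)r^{d/2-1}e^{-r/2}=-2\big(r^{d/2}e^{-r/2}\big)'.$$
Integration gives (2). $\square$

We prepare the proof of the theorem with two lemmas.

**Lemma 5.3.** *A probability measure $\mu$ belongs to $\mathcal M_d$ if and only if $\int Lf\,d\mu\ge0$ for all admissible $f\ge0$. In that case $\mu(|z|^2\ge x)\le\Psi_d(x)$ for all $x$.*

*Proof.* For admissible $f$, Dynkin's formula gives
$$e^sP_sf-f=\int_0^se^rP_rLf\,dr. \tag{3}$$
If $\mu\in\mathcal M_d$ and $f\ge0$, the left side has a finite and nonnegative $\mu$-integral. Dividing by $s$ and letting $s\to0$ gives $\int Lf\,d\mu\ge0$.

Conversely, suppose these inequalities hold. Lemma 4.2 with $\varepsilon\to0$ gives the tail bound, and hence finite variance. Let $f\ge0$ be smooth with compact support. Then $P_rf$ is a nonnegative Schwartz function, so it is admissible, and $P_rLf=LP_rf$. By (3), $e^s\int P_sf\,d\mu\ge\int f\,d\mu$. $\square$

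**Renewal networks.** Our examples visit one cell at a time. A *life* starts in an unused cell at age $0$ and produces one batch of $N$ outcomes per step. The queries at age $j$ therefore see $j$ batches; call their statistic $Z_j$. After these queries, the life passes a test with probability $q_j$, a function of its first $j$ batches. At the first failure a new life begins. We require $q_j=1$ for $j<k$ and $q_J=0$, where $1\le k\le J$. Then $K=\lfloor T/k\rfloor+2$ cells suffice for any $T$ consecutive steps. If $N\ge1/g_*$, we have $\delta\le2/k+4/T$.

This process is a Markov network of the kind described in the theorem. Take a hub, $N$ data nodes, one switch node and $K$ marker nodes, with all edges leaving the hub. The candidates are the pairs joining the hub to the data nodes. Each $G_t$ has exactly one marker edge. The current cell $c_t$ is the index of that marker, plus one if the switch edge is present, modulo $K$. The age $j$ is the time since the switch edge was last present, and we start with it present. In $G_{t+1}$:

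- the marker is $c_t$;
- the data pairs are drawn independently from $g(c_t)$;
- the switch edge appears independently with probability $1-q_j$.

All these probabilities are determined by the last $J+1$ neighborhoods of the hub.

If $g(c)$ is the same for all $c$, the lives are i.i.d. By the renewal-reward theorem, as $T\to\infty$ the law of $Z$ under $\bar P$ tends to $\nu/\nu(\mathbb R^d)$, where
$$\nu(A)=\sum_{j=0}^JP(\text{age } j \text{ is reached},\ Z_j\in A). \tag{4}$$
It remains to choose the tests. We do this first for *Gaussian batches*, meaning that $Z_j=(\zeta_1+\dots+\zeta_j)/\sqrt j$ with independent $\zeta_i\sim\varphi$.

**Lemma 5.4.** *Let $\mu\in\mathcal M_d$ have a positive continuous density $u\in L^2(\varphi)$ with respect to $\varphi$. For every $k$ and $\varepsilon>0$, there are $J$ and continuous tests $q_j=q_j(Z_j)$ such that, for Gaussian batches, $\nu/\nu(\mathbb R^d)$ is within $\varepsilon$ of $\mu$ in total variation.*

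*Proof.* Let $s_j=\log(1+1/j)$ and $Q_j=e^{s_j}P_{s_j}$. Since $e^sP_su\ge u$ for all $s$, the semigroup property gives $u\le Q_{j+1}u\le Q_ju$. For $R>0$ define
$$q_k=\min\{u/R,1\},\qquad q_{j+1}=u/Q_ju\quad(k\le j\le J-2).$$
These functions are continuous, with values in $[0,1]$.

Let $w_j(z)$ be the probability of passing all tests up to and including test $j$, given $Z_j=z$. The sequence $(Z_j)$ is Markov, and $E[h(Z_j)\mid Z_{j+1}]=P_{s_j}h(Z_{j+1})$. Hence $w_{j+1}=q_{j+1}P_{s_j}w_j$. By induction, for $k\le j<J$,
$$w_j=\frac k{jR}\,u\,(1-e_j),\qquad\text{where}\quad e_k=(1-R/u)_+,\quad e_{j+1}=\frac{Q_j(ue_j)}{Q_ju}.$$

The functions $e_j$ take values in $[0,1]$ and record the effect of truncating $u$ at $R$. We must show that this effect does not grow with $j$. By monotonicity and self-adjointness,
$$\int e_{j+1}\,u\,Q_{j+1}u\,d\varphi\le\int e_{j+1}\,u\,Q_ju\,d\varphi=\int u\,Q_j(ue_j)\,d\varphi=\int e_j\,u\,Q_ju\,d\varphi .$$
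Using Cauchy–Schwarz, $u\le Q_ju$ and $\|Q_k\|\le2$, we obtain
$$\Big(\int e_j\,d\mu\Big)^2\le\int e_ju^2\,d\varphi\le\int e_k\,u\,Q_ku\,d\varphi\le2\|u\mathbf 1_{u>R}\|_2\|u\|_2=:\varepsilon_R^2 .$$
This bound does not depend on $j$, and it tends to zero as $R\to\infty$.

Put $d\nu'=\sum_{j=k}^{J-1}w_j\,d\varphi$ and $H=(k/R)\sum_{j=k}^{J-1}1/j$. Then $\nu'\le H\mu$, and the masses of these two measures differ by at most $H\varepsilon_R$. Also $\nu'\le\nu$, and these masses differ by exactly $k+1$. Indeed, ages $0,\dots,k$ are always reached, and age $j+1$ is reached with probability $\int w_j\,d\varphi$. Therefore
$$\|\nu/H-\mu\|\le\varepsilon_R+(k+1)/H .$$
Choose $R$ large, and then $J$ large. $\square$

*Proof of Theorem 5.1.* (a) Tightness follows from Theorem 4.1. Since $Lf$ is bounded and continuous, Lemma 3.1 passes to any weak limit, and Lemma 5.3 applies.

(b) By a diagonal argument, the set of attainable limits is weakly closed. If $\mu\in\mathcal M_d$, then $\mu P_s\in\mathcal M_d$, and $\mu P_s\to\mu$ as $s\to0$. So it suffices to attain $\mu P_s$.

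The density of $\mu P_s$ is $u=\int p_s(y,\cdot)\,\mu(dy)$, where $p_s$ is Mehler's kernel. It is positive and continuous. Moreover,
$$\|p_s(y,\cdot)\|_2^2=p_{2s}(y,y)=(1-e^{-2s})^{-d/2}\exp\Big(\frac{|y|^2}{1+e^s}\Big).$$
Thus $\|u\|_2\le C_s\int e^{|y|^2/4}\mu(dy)$, which is finite by the tail bound in Lemma 5.3.

Take the tests of Lemma 5.4, and let each $g(c)$ be uniform on $\{0,\dots,d\}$. For bounded continuous $h$,
$$\int h\,d\nu=\sum_{j=0}^JE\Big[h(Z_j)\prod_{i<j}q_i(Z_i)\Big].$$
By the central limit theorem, this converges to its Gaussian counterpart as $N\to\infty$. Now take $k$ large and $\varepsilon$ small, then $N$ large, then $T$ large. The law of $Z$ is as close to $\mu P_s$ as we wish, and $\delta$ is as small as we wish. $\square$

**Remark 5.5.** Let $d=1$. Comparing densities in (1) shows that $\mathcal N(0,\sigma^2)$ is a limit law exactly when $1/3\le\sigma^2\le1$. It also shows that $\mathcal N(b,1)$ with $b\ne0$ never is. Next, let $\mu_+$ be $\mu^*$ conditioned on $z>0$. Integration by parts gives $\int Lf\,d\mu_+=f(1)$, so $\mu_+\in\mathcal M_1$. The whole error probability can therefore fall on one side, and the lower Wilson limits used for ranking in [20] have the same worst case as two-sided intervals.

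## 6 Inference at a Single Time Step

No such guarantee holds at a prescribed time for arbitrary dynamics, since the network could send every query at that time to the cell with the largest error. Stationarity removes this obstacle. We call the network *stationary* if the cells and outcomes of the queries at time $t$ form a stationary sequence for $t\ge1$, with Assumption 1 holding at all times. Let $Z^{\rm last}$ be the statistic of a uniformly chosen query at time $T$.

**Theorem 6.1.** *Consider stationary networks with the constant discount $\lambda=e^{-1/B}$, where $B$ is an integer such that*
$$B/T\to0\qquad\text{and}\qquad\delta_B:=\frac KB+\frac K{NBg_*}\to0 .$$
*The laws of $Z^{\rm last}$ are tight, and the set of their possible limits is exactly $\mathcal M_d$. In particular, $\limsup P(|Z^{\rm last}|^2\ge x)\le\Psi_d(x)$, and this bound is attained.*

*Proof.* For the query at time $T$, let $S^{(\ell)},V^{(\ell)},Z^{(\ell)}$ be computed from the preceding $\ell$ steps only. Then $Z^{\rm last}=Z^{(T-1)}$. By stationarity, the law of $Z$ under $\bar P$ is the law of $Z^{(\ell)}$ with $\ell$ independent and uniform on $\{0,\dots,T-1\}$.

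Group the queries by cell and by blocks of $B$ steps. Lemma 3.3 with $a=1/e$ gives $\eta\le3e\sqrt{2\delta_B}$. By Theorem 5.1(a), $Z^{(\ell)}$ is tight and its limits lie in $\mathcal M_d$.

Outside the event in Lemma 6.2 below,
$$|Z^{(T-1)}-Z^{(\ell)}|\le\sqrt\varepsilon+\varepsilon|Z^{(\ell)}|.$$
Averaged over $\ell$, that event has probability at most $B/T+C_dB/(\varepsilon T)+K/B$, which tends to zero. So the two statistics have the same limits.

For the converse, start the renewal networks of Section 5 in equilibrium with a uniform marker, and take $B=\lceil T/\sqrt k\rceil$. No cell is used twice within $T$ steps, and the weights within a life tend to one as $T\to\infty$. The law of $Z^{\rm last}$ therefore tends to the normalized measure (4). For large $N$ and $T$, both $B/T$ and $\delta_B$ are $O(k^{-1/2})$. We conclude as in Theorem 5.1(b). $\square$

The following lemma is proved in the Appendix.

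**Lemma 6.2.** *For $B\le\ell\le T-1$ and $\varepsilon>0$,*
$$P\Big(|S^{(T-1)}-S^{(\ell)}|^2+V^{(T-1)}-V^{(\ell)}>\varepsilon V^{(\ell)}\Big)\le\frac{C_d\,e^{-2\ell/B}}\varepsilon+\frac KB .$$

**Remark 6.3.** For the plain estimator on a stationary network, the Appendix also shows that $P(|Z^{\rm last}|^2\ge x)\le32d/x+K/T$. So no iterated logarithm appears there either. We have not determined the limit laws in that case.

## 7 A Lower Bound for All Procedures

One might hope to recover the Gaussian error level by recentering the intervals, perhaps using knowledge of how the features are computed. Let $d=1$, and let $\bar\Phi(z)=P(\zeta>z)$. For the plain estimator, the interval $\hat g\pm z/(2\sqrt M)$ contains Wilson's interval, so its asymptotic error level is at most $\Psi_1(z^2)$. For large $z$, this bound exceeds the Gaussian level $2\bar\Phi(z)$ by a factor of order $z^2$. That factor cannot be avoided.

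**Theorem 7.1.** *Let $z,\varepsilon>0$. There are $n$, $T$ and a known feature map with the following property. Suppose a procedure assigns to each query an interval of length at most $z/\sqrt M$, as any function of the graphs observed so far. Then for some link function, with $g_*\ge1/4$ and $\delta\le\varepsilon$,*
$$\bar P(\text{the interval misses})\ \ge\ z^2\bar\Phi(z)/17 .$$
*For $z\ge1$ the right side is at least $\Psi_1(z^2)/141$.*

*Proof.* We use a renewal network. The feature of the switch pair consists of the current cell, the age, and the batch counts of the current life. The tests are thus part of the unknown link function.

Give the cells independent link probabilities $\theta$, uniform on $[\frac12-N^{-1/4},\frac12+N^{-1/4}]$. Generate all $J$ batches of each life in advance. Let $\hat g_j$ be the link frequency in the first $j$ batches, and put
$$W_j=2j\sqrt N(\hat g_j-\theta),\qquad W_0=0,\qquad\beta=\frac z{2\sqrt J}.$$
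For $j<J$, test $j$ is passed exactly when $|W_j|>\beta j-1/\beta$. All tests with $j<\min\{J,4J/z^2\}$ are passed, so $\delta\le\varepsilon$ once $J$, $N$ and $T$ are large. As $N\to\infty$, $(W_j)_{j\le J}$ converges in law to Brownian motion observed at integer times.

*The length of a life.* In the limit, the mean length is at most
$$2+\sum_{j\ge1}P\big(|\zeta|\sqrt j>\beta j-1/\beta\big)\le2+E\Big(\frac{|\zeta|+\sqrt{\zeta^2+4}}{2\beta}\Big)^2\le2+\frac3{\beta^2}=2+\frac{12J}{z^2}.$$

*The errors in a life.* Fix $1\le j\le J$ and put $y=W_j/\sqrt j$. The bridge $b_i=W_i-(i/j)W_j$ is a function of the data alone. Let $\mathcal E$ be the event that $|b_i|<\beta i+1/\beta$ for all $i\le j$. A Brownian bridge on $[0,j]$ crosses the line $a+\beta t$ with probability $e^{-2a(a+\beta j)/j}$. Hence $P(\mathcal E)\ge1-2e^{-2}-o(1)$.

On $\mathcal E\cap\{|y|>z\}$, for every $i\le j$,
$$|W_i|\ge i|y|/\sqrt j-|b_i|>2\beta i-\beta i-1/\beta .$$
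So age $j$ is reached on this event.

Now condition on the earlier lives and on the first $j$ batches. These determine $\mathcal E$, and they determine the interval that would be reported for a given pair if age $j$ were reached. On the scale of $y$ this interval has length at most $2z$. It therefore misses either all of $\{y>z\}$ or all of $\{y<-z\}$. The posterior of $\theta$ is a beta law, truncated to an interval much wider than its standard deviation. So the posterior probability of each half-line tends in probability to $\bar\Phi(z)$. Consequently
$$P(\text{age } j \text{ is reached and the interval misses})\ge(1-2e^{-2})\bar\Phi(z)-o(1),$$
uniformly over procedures and earlier lives.

By Wald's identity, the expected number of lives starting by time $T-J$ is at least $T-J$ divided by the mean length. Averaged over the prior, the error level is therefore at least
$$\frac{J(1-2e^{-2})\bar\Phi(z)}{2+12J/z^2}-o(1)$$
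as $T\to\infty$ and then $N\to\infty$. Since $(1-2e^{-2})/12>1/17$, taking $J$ large proves the first claim. The second follows from $\bar\Phi(z)\ge ze^{-z^2/2}/(\sqrt{2\pi}(1+z^2))$. $\square$

## 8 Short Series, Stable Cells and Hashing

We give three extensions, which are proved in the Appendix.

### 8.1 Short series

The co-authorship graphs in [20] have thousands of nodes but only about ten snapshots, so $K/T$ need not be small. The condition on $K/T$ can be dropped if the interval takes account of the number $m$ of simultaneous queries in the cell.

**Proposition 8.1.** *For the plain estimator, suppose only that $K/(NTg_*)\to0$. The horizon $T$ may be fixed. Then*
$$\limsup\bar P\big(|S|^2\ge x(V+m)\big)\le2\Psi_d(x).$$

Thus Wilson's interval with sample size $M^2/(M+m)$ and critical value 3.28 has asymptotic coverage at least 95%.

### 8.2 Stable cells

When feature frequencies can be forecast, for instance from a pilot period, the wider intervals are rarely needed.

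**Proposition 8.2.** *Let $Q(1),\dots,Q(K)$ be $\mathcal F_1$-measurable nonnegative integer quotas with sum at most $NT$. For the plain estimator, if $\delta\to0$, then*
$$\limsup\bar P\big(|Z|^2\ge x,\ V+m\le Q(c)\big)\le P(\chi^2_d\ge x).$$

For $d=1$, use the critical value 2 while a cell is within its quota, and 3.81 afterwards. The asymptotic error level is at most $2\bar\Phi(2)+\Psi_1(3.81^2)<0.05$, whether or not the forecasts are accurate. If they are accurate, almost all intervals have nearly the classical width.

### 8.3 Smooth link functions

Let $d=1$, and now allow features in an arbitrary space, with $g_*\le g\le1-g_*$ for a fixed $g_*$. Divide the space into $K$ buckets, for example by a locality-sensitive hash. Estimate $g$ by the bucket average, and empty a bucket whenever its count reaches $M_0=NT/K$.

**Proposition 8.3.** *Suppose that $g$ varies by at most $\omega$ on each bucket, that $K/T\to0$, and that $\omega\sqrt{M_0}\to0$. Then the score statistic for the query's own link probability is tight under $\bar P$, and all its limits lie in $\mathcal M_1$. The intervals have length $O_P(M_0^{-1/2})$.*

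If $g$ is $\alpha$-Hölder on $[0,1]^p$ with $\alpha\le1$, one may take $K$ slightly larger than $(NT)^{p/(2\alpha+p)}$, provided this is $o(T)$. The length is then within an arbitrarily slowly growing factor of the rate $(NT)^{-\alpha/(2\alpha+p)}$ for independent data.

**Remark 8.4.** Suppose we pool a fixed number $\ell$ of such hash tables. This gives a kernel estimator whose weight on a past query is the fraction of tables in which that query is stored in the current bucket. By Cauchy–Schwarz, the statistic $Z_{\rm pool}=\sum_iS_i/\sqrt{\ell\sum_iV_i}$ satisfies $Z_{\rm pool}^2\le\ell^{-1}\sum_iZ_i^2$. Pass to a joint limit, and use convexity and Lemma 5.3. For $x'>x$ this yields
$$\limsup\bar P(Z_{\rm pool}^2\ge x')\le\frac1{x'-x}\int_x^\infty\Psi_1(r)\,dr .$$
Taking $x=3.04^2$ shows that the critical value 3.4 gives asymptotic coverage at least 95% for every $\ell$.

## 9 Related Work

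Earlier work falls into three groups: inference for Markov chains and networks, inference under adaptive sampling, and square-root boundaries for Brownian motion.

The chi-square theory of Markov chains goes back to Anderson and Goodman [1]. Normal limits for dependent designs usually rest on mixing, as in [20], or on the stability condition of Lai and Wei [17]. Chang et al. [6] study parametric autoregressive networks without stationarity, and find limits that need not be normal. Risk bounds without mixing are known for kernel regression at a fixed point [9], for next-symbol prediction [15] and for transition matrices [3]. These results do not describe the law of the error at the states that the process itself selects.

For adaptively collected data, Deshpande et al. [10] and Hadad et al. [14] restore normality for a target fixed in advance, by modifying the estimator under conditions on the design. Shin, Ramdas and Rinaldo [22] bound the bias and risk of the sample mean of an adaptively chosen arm, with iterated-logarithm and information terms. Confidence sequences [16] allow arbitrary sampling and give a stronger, simultaneous guarantee. They pay an iterated logarithm, and a union bound if all cells are to be covered. Confidence horizons [18] shorten the intervals by restricting the range of sample sizes. Our criterion is a false coverage rate, as in Weinstein and Ramdas [23], who treat a stream of separate estimation problems.

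The closest statistical work is that of Fischer and Glynn [12]. They find the distribution of the proportion of time that a classical interval covers, for one sample observed up to a deterministic horizon. There the mean coverage is nominal. In our problem the data decide how long each sample continues, and this changes the mean.

The passage from square-root boundaries to the Ornstein–Uhlenbeck process is classical; see Breiman [5], Shepp [21], and Greenwood and Perkins [13]. In particular, $\mu_+$ is a quasi-stationary law of that process killed at $1$. Our use of a homogeneous potential follows the method of Davis [8] and Burkholder for sharp martingale inequalities; see [19]. The description of stopping rules by linear constraints on occupation measures is also established [7]. The function $ze^{(1-z^2)/2}$ appears in a different role in Edwards, Lindman and Savage [11], as a minimal Bayes factor. To our knowledge, the classification (1), and the identification of (2) as an exact worst-case error level, are new.

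## 10 Conclusions

We have found all limit laws of the standardized error of nonparametric link prediction under arbitrary feature dynamics. The normal law is one member of an explicit convex family, and the heaviest tail in that family is the chi-square Chernoff bound. Intervals of the classical order therefore remain valid, once the critical value is changed by a known amount.

Some questions remain open. Our extremal networks use features designed for the purpose, and a particular feature set, such as that of [20], may allow only part of $\mathcal M_d$. Theorem 7.1 determines the best error level over all procedures only up to a constant. The limit laws of the undiscounted statistic at a single time are also unknown.

## 11 Appendix

### 11.1 Proofs of results from Section 3

*Proof of Lemma 3.2.* For $f=a|z|^2+b$ we have $F=a|s|^2+bv$, whose mean increment is exactly $m(ad+b)=mLf$. So assume $f=f_0$.

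We first vary $s$, with the second argument held at $v+m$. Taylor's formula gives
$$EF(s+X,v+m)-F(s,v+m)=\frac m2\Delta f\Big(\frac s{\sqrt{v+m}}\Big)+O\Big(\|f\|\min\Big\{E|X|^2,\frac{E|X|^3}{\sqrt{v+m}}\Big\}\Big).$$
Here $E|X|^2=md$. Rosenthal's inequality and $E|\xi|^3\le d/\sqrt{g_*}$ give $E|X|^3\le C_d\,m\sqrt{m+1/g_*}$. The remainder thus has the required size.

Next, with $f_1=f-\frac12z\cdot\nabla f$,
$$F(s,v+m)-F(s,v)=\int_v^{v+m}f_1(s/\sqrt{v'})\,dv' .$$
For $h=f_1$ and for $h=\Delta f$, both $|h|$ and $|z\cdot\nabla h|$ are at most $C_d\|f\|$. Hence, for $v\le v'\le v+m$,
$$|h(s/\sqrt{v'})-h(s/\sqrt v)|\le C_d\|f\|\min\{1,m/v\}.$$
Since $Lf=f_1+\frac12\Delta f$, the lemma follows. $\square$

*Proof of Lemma 3.3.* Put $R=N+1/g_*$, and order each group by time. If $M$ queries of a group were made at times earlier than its $i$-th query, then $M+R\ge i$. The $i$-th query therefore contributes at most
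$$a^{-1}\min\{1,\sqrt{R/M}\}\le a^{-1}\sqrt{2R/(M+R)}\le a^{-1}\sqrt{2R/i}.$$
A group of size $D$ contributes at most $2a^{-1}\sqrt{2RD}$. By Cauchy–Schwarz, the total is at most $2a^{-1}\sqrt{2RK'NT}$. Divide by $NT$ and use $\delta=KR/(NT)$. For the plain estimator, take the cells as the groups. $\square$

### 11.2 Proofs of results from Section 4

*Proof of Lemma 4.2.* Constants here depend only on $d$ and $x$. If $f(z)=\rho(r)$ with $r=|z|^2$, then
$$Lf=2r\rho''+(d-r)\rho'+\rho .$$
Let $\gamma(r)=r^{d/2}e^{-r/2}$. Then $-\gamma'=(r-d)\gamma/(2r)$, and $\Psi_d=\gamma/\gamma(d)$ on $[d,\infty)$. For $\rho=(r-d)w$, differentiation gives
$$\big(\gamma\,(r-d)^2w'\big)'=-\gamma'\,Lf. \tag{5}$$

Let $\chi_1$ and $\chi_2$ be smooth nondecreasing functions that rise from $0$ to $1$ on $[d,d+\varepsilon]$ and $[x-\varepsilon,x]$ respectively, with derivatives $O(1/\varepsilon)$. Put $h=\kappa\chi_1-\chi_2$, where $\kappa$ is chosen so that $\int_d^\infty h\gamma'\,dr=0$. Then
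$$0<\kappa\le\frac{\gamma(x-\varepsilon)}{\gamma(d+\varepsilon)}\le\min\{1,\Psi_d(x)+C\varepsilon\}.$$
The function $h$ is first nonnegative and then nonpositive. Hence $I(r)=-\int_d^rh\gamma'$ is nonnegative, and it is $O((r-d)^2)$ near $d$. Define $\rho=0$ on $[0,d]$, and
$$\rho(r)=(r-d)\int_d^r\frac{I(t)}{\gamma(t)(t-d)^2}\,dt\qquad(r>d).$$
Then $f\ge0$, and (5) gives
$$Lf=h(|z|^2)\le\kappa-\mathbf 1\{|z|^2\ge x\}.$$

It remains to check admissibility. The function $\rho$ solves $2r\rho''+(d-r)\rho'+\rho=h$ with $\rho(d)=\rho'(d)=0$. This equation is nonsingular for $r>0$, so $\rho$ is smooth. Since $|h|\le1$, Gronwall's inequality bounds $\rho,\rho',\rho''$ by a constant on $[d,x]$. Differentiating the equation bounds $\rho'''$ by $C/\varepsilon$.

For $r\ge x$ we have $I=(1-\kappa)\gamma$, so $\rho$ is affine there. Subtracting this affine function leaves $f_0$ supported in $\{|z|^2\le x\}$, with $\|f_0\|\le C/\varepsilon$. $\square$

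### 11.3 Proofs of results from Section 6

*Proof of Lemma 6.2.* By stationarity we may average the probability over query times $t\in I=\{T,\dots,T+B-1\}$, using the preceding $T-1$ and $\ell$ steps at each such time. Put $t_0=T+B-\ell$ and
$$A(c)=4\max_{a\le t_0}\Big|\sum_{1\le r<a}\lambda^{T-r}X_r(c)\Big|^2+\sum_{1\le r<t_0}\lambda^{2(T-r)}m_r(c).$$
At every query in cell $c$ with $t\in I$, the left side of the inequality defining the event is at most $A(c)$. Doob's inequality gives
$$\sum_cEA(c)\le(16d+1)N\sum_{r<t_0}\lambda^{2(T-r)}\le C_d\,NB\,e^{-2\ell/B}.$$

Each query in the same cell at an earlier time of $I$ contributes at least $e^{-2}$ to $V^{(\ell)}$. The event can therefore occur only while there are fewer than $e^2A(c)/\varepsilon$ such queries. So it occurs for at most $e^2A(c)/\varepsilon+N$ queries in cell $c$. Sum over the cells, take expectations, and divide by $NB$. $\square$

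*Proof of the bound in Remark 6.3.* Average over $t\in I=\{T,\dots,2T-1\}$, and put $A(c)=4\max_{a\le2T}|\sum_{1\le r<a}X_r(c)|^2$. Doob's inequality gives $\sum_cEA(c)\le32dNT$. A query with $|Z|^2\ge x$ has $V\le A(c)/x$, and $V$ counts all queries of its cell at earlier times of $I$. There are thus at most $A(c)/x+N$ such queries in cell $c$. Sum and divide by $NT$. $\square$

### 11.4 Proofs of results from Section 8

For the first two proofs, reveal the outcomes of each time step one at a time, in an $\mathcal F_t$-measurable order. This gives an instance of Assumption 1 with one query per step and $NT$ steps, whose parameter $\delta$ is at most $2K/(NTg_*)$. Its statistic is
$$Z'=(S+X')/\sqrt{V+j}.$$
Here $j<m$ is the number of preceding queries with the same time and cell, and $X'$ is the sum of their residuals.

*Proof of Proposition 8.1.* Put $U=V+m$, and let $\varepsilon>0$ be small. The event $|S|^2\ge xU$ is $\mathcal F_t$-measurable. On this event, $|Z'|\ge\sqrt x-\varepsilon$ whenever $\langle X',S/|S|\rangle\ge-\varepsilon\sqrt U$.

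If $j\le\varepsilon^3U$, the last condition has conditional probability at least $1-\varepsilon$, by Chebyshev's inequality. Otherwise it has conditional probability at least $\frac12-C(\varepsilon^3Ug_*)^{-1/2}$, by the Berry–Esseen theorem. For fixed $H$, at most $KH/g_*=o(NT)$ queries have $Ug_*\le H$. Apply Theorem 4.1 to $Z'$ and let $H\to\infty$. This gives
$$\tfrac12\limsup\bar P(|S|^2\ge xU)\le\Psi_d\big((\sqrt x-\varepsilon)^2\big).$$
Let $\varepsilon\to0$. $\square$

*Proof of Proposition 8.2.* Since $\eta\to0$, we have $m/V\to0$ in $\bar P$-probability. Also $Z$ is tight and $E[|X'|^2\mid\mathcal F_t]\le dm$. Hence $Z-Z'\to0$ in probability.

By optional skipping, the successive residuals in a cell are i.i.d. given $\mathcal F_1$, once the sequence is continued by independent copies. Queries within the quota of cell $c$ have distinct values $i=V+j<Q(c)$, and $Z'$ is the normalized sum of the first $i$ residuals. Lyapunov's central limit theorem applies to these sums uniformly as $ig_*\to\infty$. So, for $H$ large, the expected number of queries within quota that have $|Z'|^2\ge x-\varepsilon$ is at most
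$$K(H/g_*+1)+NT\big(P(\chi^2_d\ge x-\varepsilon)+\varepsilon\big).$$
Divide by $NT$, pass to the limit, and let $\varepsilon\to0$. $\square$

*Proof of Proposition 8.3.* Choose one value $g_c$ taken by $g$ on each bucket $c$. On an enlarged probability space, write $Y=\mathbf 1\{U\le g(\psi)\}$ with conditionally independent uniform variables $U$, and put $\tilde Y=\mathbf 1\{U\le g_c\}$. The outcomes $\tilde Y$ satisfy Assumption 1, and emptying a bucket is the discount $\lambda=0$.

Group the queries by bucket and by the periods between emptyings. There are at most $K+NT/M_0=2K$ groups, so $\eta\to0$ by Lemma 3.3. Theorem 5.1(a) therefore applies to the statistic formed from $\tilde Y$ and $g_c$.

At most $2K(\varepsilon M_0+N)$ queries have $V\le\varepsilon M_0$. This is a fraction $2\varepsilon+o(1)$ of all queries, so $M_0/V=O_P(1)$. The claim about length follows.

Each outcome differs from $\tilde Y$ with probability at most $\omega$, and it is used by at most $M_0+N$ queries. The number $D$ of differing outcomes in use at a query therefore satisfies $\bar ED\le\omega(M_0+N)$. The unnormalized sums in the two statistics differ by at most $D+\omega V=o_P(\sqrt V)$, and the ratio of their variance factors tends to one. The two statistics thus have the same limits. $\square$
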